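# The Shortest Recording Interval for Extended Deterministic Learning along a Nonresonant Linear Transient

Claude

*Autonomous unpublished manuscript*

**Abstract**—Extended deterministic learning (EDL) records a finite part of a regulation transient, freezes its memory, and learns a radial-basis-function (RBF) model on the recorded region. This paper determines how long the recording must last for the model to be accurate on the rest of the transient as well, including the operating point. The plant has order $n\ge2$ and closely follows a linear reference with nonresonant poles and all modes present. The Gaussian network is refined as its residual bound $\varepsilon$ tends to zero. In this setting there is a sharp threshold $T_*=C_*(\ln(1/\varepsilon))^{1-1/n}$, with $C_*$ given in closed form for second-order references and for real poles. If recording ends at a fixed fraction of $T_*$ below one, every learner has worst-case error at least $\varepsilon^{1-b}$ for some $b>0$. Conversely, in a model-following version of EDL with $\varepsilon$-dependent gains, the online freezing rule suggested for EDL stops at $(1+o(1))T_*$, and the stored model has error at most $\varepsilon^{1-o(1)}$ on the entire transient.

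## I. Introduction

Deterministic learning asks what an adaptive neural controller can retain about the dynamics it has compensated. The classical theory obtains a locally accurate RBF model from a recurrent trajectory [2]. A regulation transient does not recur, so its information has to be stored. Concurrent and composite learning do this under finite excitation [3]–[5], which may be confined to part of the regressor [6].

Yuan, Zhou and Fu [1] combined stored data with RBF localization in *extended deterministic learning*. Their learner accumulates filtered data until a time $t_b$ and then freezes its memory. Under local finite-time excitation (local FTE), their theorem gives accuracy on the region visited before $t_b$. They also suggest choosing $t_b$ online from a leverage index, but do not analyze that rule.

The state, however, keeps moving after $t_b$, and it settles at a point that was never recorded. Accuracy there is a matter of extrapolation. From a fixed window, extrapolation of analytic functions typically turns a data error $\varepsilon$ into a fractional power of $\varepsilon$ [7], [8], even for positive sums of decaying exponentials [9]. Müntz theory avoids this loss when the reciprocals of the exponents are summable [10], and finite exponential sums satisfy finite-range inequalities that depend on the number of terms [11]. A network evaluated along a transient has infinitely many exponents with a divergent reciprocal sum, so these results do not determine the necessary window. The elementary remedy is to record until the state is within $\varepsilon$ of the origin, which takes time of order $\ln(1/\varepsilon)$.

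This paper finds the exact asymptotic recording time when the plant follows a nonresonant linear reference and the network is sufficiently fine. Its order is $(\ln(1/\varepsilon))^{1-1/n}$. For such a reference of second order, with natural frequency $\omega_0$ and damping ratio $\zeta$, it equals

$$
T_*=\frac1{\omega_0}\sqrt{\frac{2\pi\ln(1/\varepsilon)}{\arcsin\min\{\zeta,1\}}}.\tag{1}
$$

No learner can reduce the constant, and the leverage rule of [1] attains it in a model-following form of EDL. At time $T_*$ the state is still at distance $\varepsilon^{o(1)}$ from the origin, yet the nonlinearity there is already determined to within $\varepsilon^{1-o(1)}$.

The proof identifies $T_*$ with the group delay of an extremal all-pass filter. It uses the constrained equilibrium measures of Rakhmanov [12], which were applied to rational functions on discrete sets in [13]. It also borrows the superposition of equilibrium measures from [14], classical facts about exponential sums from [10], [11], and the two-point argument of optimal recovery [15]. The contributions are the threshold, its constant, and the analysis of the freezing rule.

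Section II recalls EDL and formulates the problem. Section III evaluates the threshold and proves both bounds. Section IV applies the formula to the reference dynamics of the example in [1], and Section V concludes.

## II. Preliminaries and Problem Statement

### A. Notation

Throughout,

$$L=\ln(1/\varepsilon),\qquad \ell=L^{1-1/n}.$$

Asymptotic statements refer to $\varepsilon\to0$. Constants may depend on the fixed design data and on the fixed parameters of a statement, but not on $\varepsilon$, the RBF centers or the unknown nonlinearity. The constant $C$ may change from line to line.

For $k\in\mathbb Z^n$, $|k|=\sum_i|k_i|$, and $\mathbb N$ includes zero. For a polynomial $\Phi$, $\|\Phi\|_1$ is the sum of the moduli of its coefficients. For a signal, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are taken over $[0,\infty)$.

### B. Extended Deterministic Learning

The plant and controller of [1] are

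$$\dot x=Ax+B[u+f(x)],\qquad u=Kx-\widehat W^TS(x),\tag{2}$$

where $x\in\mathbb R^n$, $u\in\mathbb R^m$, $(A,B)$ is stabilizable and $B$ has full column rank. The gain is $K=-k_cB^TP$, with $k_c>1/2$, $P\succ0$ and $A^TP+PA-PBB^TP+I=0$. The vector $S(x)\in\mathbb R^q$ consists of Gaussians $\exp(-\|x-c\|^2/\eta^2)$.

Let $S_f$ and $y$ be the responses of $1/(s+\lambda_f)$, $\lambda_f>0$, to $S(x(t))$ and $f(x(t))$, with zero initial conditions. Filtering (2) expresses $y$ through $x$ and $u$ without differentiation. The memory is

$$M(t)=\int_0^{\min\{t,t_b\}}S_fS_f^T\,dt',\qquad Q(t)=\int_0^{\min\{t,t_b\}}S_fy^T\,dt'.$$

The leverage index of [1, Remark 2] is

$$\nu(t)=S_f^T(t)[M(t)+\delta I]^{-1}S_f(t).\tag{3}$$

Fix $\epsilon_\nu>0$ and $T_{\min}\ge T_d>0$. The *freezing rule* takes for $t_b$ the first $t\ge T_{\min}$ such that $\nu\le\epsilon_\nu$ throughout $[t-T_d,t]$.

### C. Problem Statement

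With perfect compensation, (2) produces the reference transient

$$x_r(t)=e^{A_ct}x(0),\qquad A_c=A+BK.$$

Let $\mathcal O=x_r([0,\infty))\cup\{0\}$, and let $\Omega$ be a compact set containing $\mathcal O$ in its interior. Write the eigenvalues of $A_c$ as $-\mu_1,\dots,-\mu_n$, and put $a=\min_i\operatorname{Re}\mu_i>0$. Three assumptions are in force throughout.

*(A1)* The order is $n\ge2$. The poles are nonresonant: $k\cdot\mu\ne0$ for $k\in\mathbb Z^n\setminus\{0\}$, and $|k\cdot\mu|\ge e^{-o(|k|)}$ as $|k|\to\infty$. The vector $x(0)$ has a nonzero component along every eigenvector of $A_c$.

*(A2)* The width $\eta$ is fixed, $q\le L^C$, and the centers include the grid $\{j/N:j\in\mathbb Z^n,\ |j_i|\le N\}$ for an integer $N\ge L$.

*(A3)* The nonlinearity belongs to the class $\mathcal F_\varepsilon$ of smooth functions $f=W^{*T}S+\Delta$ with $\|W^*\|_F\le1$ and $\|\Delta\|\le\varepsilon$ on $\Omega$.

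Nonresonance holds for almost every spectrum, and for every underdamped second-order reference.

A *learner* is any map from the record $(x,u)|_{[0,T]}$ to a function $\widehat f$. The problem is to find how large $T$ must be to guarantee $\|\widehat f-f\|\le\varepsilon^{1-o(1)}$ on all of $\mathcal O$, while the controller makes the plant follow $x_r$. Closed-loop solutions are assumed to be unique.

## III. Main Results

Along $x_r$, a network output is a series in the exponentials $e^{-(k\cdot\mu)t}$, $k\in\mathbb N^n$. Their distribution is described by $\rho_0$, the image of Lebesgue measure on $[0,\infty)^n$ under $k\mapsto k\cdot\mu$. Its support $\Sigma$ is a sector or a ray on which $|z|\le C\operatorname{Re}z$.

The Green function of the right half-plane is

$$G(z,\xi)=\ln\left|\frac{z+\bar\xi}{z-\xi}\right|=\frac12\ln\left(1+\frac{4\operatorname{Re}z\operatorname{Re}\xi}{|z-\xi|^2}\right).$$

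For a positive measure $\rho$, put

$$U^\rho(z)=\int G(z,\xi)\,d\rho(\xi),\qquad \tau_\omega(\rho)=\int\frac{2\operatorname{Re}\xi}{|\xi+i\omega|^2}\,d\rho(\xi),\qquad \tau(\rho)=\sup_{\omega\in\mathbb R}\tau_\omega(\rho).$$

A finite multiset $\Lambda$ is identified with its counting measure. Then $\tau(\Lambda)$ is the peak group delay of the all-pass filter with poles $-\Lambda$.

**Definition 1 (critical recording time):** A measure $\rho$ with bounded support is *feasible* if $0\le\rho\le\rho_0$ and $U^\rho\le1$ on the right half-plane. Set

$$C_*=\sup_{\rho\text{ feasible}}\tau(\rho),\qquad T_*=C_*\ell.$$

Some elementary estimates will be used repeatedly. Bounding the volumes of a slab and a simplex gives, for $z$ in a bounded set and $r\le1$,

$$\rho_0\{|\xi-z|\le r\}\le Cr,\qquad\rho_0\{|\xi|\le r\}\le Cr^n.\tag{4}$$

Let $\rho\le\rho_0$ have bounded support. Since $G(z,\xi)\le\ln(1+2\operatorname{Re}\xi/|z-\xi|)$, points within a small distance $r$ of $z$ contribute $O(r\ln(1/r))$ to $U^\rho(z)$. Hence $U^\rho$ is continuous on the closed half-plane. It vanishes on the imaginary axis and at infinity, so by the maximum principle it suffices to check $U^\rho\le1$ on the support of $\rho$. Finally, there is $c_G>0$ such that

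$$G(z,r)\ge c_G\quad\text{for } z\in\Sigma,\ 0<r\le|z|\le2r.\tag{5}$$

**Theorem 1 (value of the threshold):** Under (A1): (i) $0<C_*<\infty$; (ii) if $n=2$ and $A_c$ has characteristic polynomial $s^2+2\zeta\omega_0s+\omega_0^2$, then $T_*$ is given by (1); (iii) if all poles are real, then

$$C_*=\frac{2n}{\pi(n-1)}\left(\frac{\pi^2}{2\,n!\,I_{n-1}|\det A_c|}\right)^{1/n},\qquad I_{n-1}=\int_0^{\pi/2}\sin^{n-1}v\,dv.$$

In cases (ii) and (iii), $C_*$ is also the supremum of $\tau_0(\rho)$ over feasible $\rho$.

*Proof:*

*Step 1: finiteness.* A small multiple of $\rho_0$ restricted to the unit disc is feasible, so $C_*>0$. By (5), a feasible measure gives mass at most $1/c_G$ to each annulus $r\le|z|\le2r$. The kernel of $\tau_\omega$ is at most $C/|\xi|$ on $\Sigma$. Summing over dyadic annuli, and using (4) inside the unit disc, gives $C_*<\infty$.

*Step 2: decomposition of $\rho_0$.* Put $\alpha=\pi/2$ for real poles, and $\alpha=\arcsin\zeta$ for $n=2$, $\zeta<1$. For $r>0$, the map $z=r\sin s$ takes the strip $0<\operatorname{Re}s<\alpha$ conformally onto the right half-plane minus a closed set $E_r$. This set is $[r,\infty)$ if $\alpha=\pi/2$, and is otherwise bounded by a branch of a hyperbola. It shrinks as $r$ increases.

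Define $H_r=\operatorname{Re}s$ outside $E_r$ and $H_r=\alpha$ on $E_r$. This function is bounded, continuous and superharmonic, and it vanishes on the imaginary axis. By conformal invariance of flux, its Riesz measure $\varpi_r$ is the image of $dv/2\pi$ under $v\mapsto r\sin(\alpha+iv)$, $v\in\mathbb R$. The Riesz decomposition therefore gives $H_r=U^{\varpi_r}$. Shifting the line of integration to $\alpha=\pi/2$ gives

$$\tau_0(\varpi_r)=\frac1{\pi r}\operatorname{Re}\int_{\mathbb R}\frac{dv}{\sin(\alpha+iv)}=\frac1r.$$

In both cases,

$$\rho_0=\gamma_0\int_0^\infty\varpi_r\,r^{n-1}dr,\qquad\gamma_0=\frac{\pi}{(n-1)!\,I_{n-1}|\det A_c|}.\tag{6}$$

For real poles, this follows by comparing densities. That of $\rho_0$ is $z^{n-1}/((n-1)!\,|\det A_c|)$, and that of $\varpi_r$ is $1/(\pi\sqrt{z^2-r^2})$ for $z>r$. For a complex pair, $\rho_0$ is area measure on $\Sigma$ divided by $\omega_0^2\sin2\alpha$. The map $(r,v)\mapsto r\sin(\alpha+iv)$ parametrizes the interior of $\Sigma$ with Jacobian $r\sin\alpha\cos\alpha$, which again gives (6).

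*Step 3: the extremal measure.* Define $r_*$ by $\gamma_0\alpha r_*^n/n=1$, and let $\rho_*$ be the part of (6) with $r\le r_*$. Then $U^{\rho_*}\le1$, with equality on $E_{r_*}$, and $\rho_*=\rho_0$ outside $E_{r_*}$. Restrictions of $\rho_*$ to large discs are feasible, and their values of $\tau_0$ tend to

$$\gamma_0r_*^{n-1}/(n-1).\tag{7}$$

If $\rho$ is any feasible measure, $U^\rho-U^{\rho_*}$ is subharmonic outside $E_{r_*}$. Its upper limits on $E_{r_*}$, on the imaginary axis and at infinity are nonpositive. Thus $U^\rho\le U^{\rho_*}$. Also $H_r(z)\le\arcsin\min\{1,\operatorname{Re}z/r\}$. Fatou's lemma and dominated convergence yield

$$\tau_\omega(\rho)\le\liminf_{v\downarrow0}\frac{U^{\rho_*}(v-i\omega)}v\le\gamma_0\int_0^{r_*}r^{n-2}dr.$$

Hence $C_*$ equals (7). Substituting $r_*$ gives (ii) and (iii). $\square$

The next lemma converts measures into sets of actual exponents. Put $z_k=k\cdot\mu/L^{1/n}$ for $k\in\mathbb N^n\setminus\{0\}$. By (A1), these points are distinct.

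**Lemma 1 (discretization):** Let $\rho=\varphi\rho_0$, where $0\le\varphi\le1$, have bounded support. There are sets $J\subset\{z_k\}$ of size $O(L)$, within distance $o(1)$ of that support, with the following properties.

(a) The measures $\rho_L=L^{-1}\sum_{z\in J}\delta_z$ converge weakly to $\rho$, and $\tau(\rho_L)\to\tau(\rho)$.

(b) Uniformly for $z_k$ in bounded sets, $L^{-1}\sum_{z\in J\setminus\{z_k\}}G(z_k,z)=U^\rho(z_k)+o(1)$.

(c) If $\varphi=1$ almost everywhere on a relatively open subset of $\Sigma$, then for large $L$, $J$ contains every $z_k$ in any given compact part of that subset.

*Proof:* Tile $[0,\infty)^n$ by half-open cubes of side $\lceil L^{1/(2n)}\rceil$. From each cube select $\lfloor\int_{\text{cube}}\varphi(k\cdot\mu/L^{1/n})\,dk\rfloor$ integer points, and discard $k=0$. Rounding loses $O(\sqrt L)$ points in total, and each cube has scaled image of diameter $o(1)$. This proves weak convergence, the assertions on size and support, and (c).

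Comparison with unit cubes shows that $\rho_L$ satisfies the second bound in (4), and the first bound when $r\ge L^{-1/n}$. The disc $|\xi|\le r$ therefore contributes $O(r^{n-1})$ to every $\tau_\omega$. Away from this disc the kernels are bounded and equicontinuous on $\Sigma$, uniformly in $\omega$. This completes (a).

For (b), there are $O(L^{1-1/n})$ points within distance $L^{-1/n}$ of $z_k$. By (A1), each of them other than $z_k$ has $G(z_k,z)=o(L^{1/n})$, so their normalized contribution is $o(1)$. Points at distances between $L^{-1/n}$ and $r$ contribute $O(r\ln(1/r))$. After a continuous cutoff at distance $r$, the remaining part converges uniformly by (a). Let $r\to0$. $\square$

**Lemma 2 (an all-pass filter of small delay):** Let $c>C_*$. For large $L$ there is a multiset $\Lambda\subset\{\operatorname{Re}\lambda\ge a\}$ of $O(L\ln L)$ points, each of modulus $O(L)$, such that

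$$\tau(\Lambda)\le c\ell,\qquad U^\Lambda(k\cdot\mu)\ge L\quad(k\in\mathbb N^n,\ 0<|k|\le L).$$

*Proof:* Fix a large $R$ and a small $b>0$. Minimize $\iint G\,d\rho\,d\rho-2\int d\rho$ over $\rho=\varphi\rho_0$, where $0\le\varphi\le1$ and $\varphi=0$ for $|z|>R+1$. These densities form a weakly compact set in $L^2(\rho_0)$. By (4), $G$ is a Hilbert–Schmidt kernel on the disc, so the functional is weakly continuous and has a minimizer.

The first variation shows that, almost everywhere in the disc, $U^\rho\le1$ where $\varphi>0$ and $U^\rho\ge1$ where $\varphi<1$. By continuity, $\rho$ is feasible.

Apply Lemma 1 with $L'=L/(1-2b)$ in place of $L$, and start with $\Lambda=L'^{1/n}J$. Its delay is at most $(C_*+o(1))L'^{1-1/n}$. Consider $z=k\cdot\mu/L'^{1/n}$ with $|z|\le R$. If $U^\rho(z)\le1-b$, then $z\in J$ by (c), and $U^\Lambda(k\cdot\mu)=\infty$. Otherwise (b) gives $U^\Lambda(k\cdot\mu)\ge(1-b-o(1))L'\ge L$.

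For the remaining exponents, adjoin the real points $2^jRL'^{1/n}$, $j=0,1,\dots$, until they exceed $L\max_i|\mu_i|$. Give each multiplicity $\lceil L/c_G\rceil$. By (5), the potential is now at least $L$ at all required points. The added delay is $O(\ell/R)$. Choosing $R$ large and $b$ small finishes the proof. $\square$

For a finite multiset $\Lambda\subset\{\operatorname{Re}\lambda\ge a_1\}$, $a_1>0$, let $X_\Lambda$ be the span of the functions $t^je^{-\lambda t}$, where $j$ is less than the multiplicity of $\lambda$. Three facts about this space are needed. The first is the Müntz–Szász distance formula [10]:

$$\operatorname{dist}_{L^2}(e^{-zt},X_\Lambda)=(2\operatorname{Re}z)^{-1/2}e^{-U^\Lambda(z)},\qquad\operatorname{Re}z>0.\tag{8}$$

Second, with $m_\Lambda=2|\Lambda|\max_{\lambda\in\Lambda}|\lambda|$, every $p\in X_\Lambda$ satisfies

$$\|p'\|_2\le m_\Lambda\|p\|_2,\qquad|p(t)|^2\le2m_\Lambda\|p\|^2_{L^2(t,\infty)};\tag{9}$$

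compare [11]. Indeed, differentiation is triangular in some orthonormal basis, with diagonal entries $-\lambda$. Its sum with its adjoint is the nonpositive form $-|p(0)|^2$, so all entries have modulus at most $2\max|\lambda|$. The pointwise bound follows by integrating $(|p|^2)'$ and using shift invariance.

Third, for $0<v<a_1$,

$$\|e^{vt}p\|_2\le\exp\left(\frac{v\,\tau(\Lambda)}{(1-v/a_1)^2}\right)\|p\|_2.\tag{10}$$

To see this, divide the Laplace transform of $p$ by $\prod_\lambda(\bar\lambda-s)/(\lambda+s)$. The quotient is strictly proper with poles in the right half-plane. Its $L^2$ norm on $\operatorname{Re}s=-v$ is thus at most its norm on the imaginary axis. At $s=-v+i\omega$, each factor of the product has squared modulus

$$1+\frac{4v\operatorname{Re}\lambda}{|\lambda+s|^2}\le\exp\left(\frac{4v\operatorname{Re}\lambda}{(1-v/a_1)^2|\lambda+i\omega|^2}\right).$$

Plancherel's theorem gives (10).

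For $w\in\mathbb R^q$, let $g_w(t)=w^TS(x_r(t))$, and let $h_w$ solve $\dot h_w=-\lambda_fh_w+g_w$, $h_w(0)=0$.

**Lemma 3 (extrapolation):** Let $\beta>0$ and $\beta^{1-1/n}<\theta\le2$. For $T\in[\theta T_*,2T_*]$ and $w\in\mathbb R^q$, put $E=\|h_w\|_{L^2(0,T)}+\varepsilon^\beta\|w\|$. For large $L$,

$$\|g_w\|_\infty\le L^CE,\qquad|h_w(T)|\le C\ell^{-1/2}E.$$

*Proof:* Write $x_r(t)=\sum_ie^{-\mu_it}v_i$. The entire function $w^TS(\sum_i\xi_iv_i)$ is bounded by $C\sqrt q\,\|w\|$ for $|\xi_i|\le3$, whatever the centers. Cauchy's estimates give

$$g_w(t)=\sum_{k\in\mathbb N^n}c_ke^{-(k\cdot\mu)t},\qquad\sum_ke^{|k|}|c_k|\le C\sqrt q\,\|w\|.$$

Choose $\beta'>\beta$ and $\theta_1,\theta_2$ with $\beta'^{1-1/n}<\theta_2<\theta_1<\theta$. Lemma 2, with $\beta'L$ in place of $L$, supplies $\Lambda$ such that $\Lambda'=\Lambda\cup\{\lambda_f\}$ has delay at most $\theta_2T_*$. Here the union adds multiplicities.

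Project each exponential with $0<|k|\le\beta'L$ onto $X_\Lambda$, and put the terms with $|k|>\beta'L$ into a remainder. Apply (8) to the projection errors, and then (9) in $X_{\Lambda\cup\{k\cdot\mu\}}$. This yields

$$g_w=c_0+p_0+r_0,\qquad p_0\in X_\Lambda,\qquad\|r_0\|_2+\|r_0\|_\infty\le L^C\varepsilon^{\beta'}\|w\|\le E/L.$$

Filtering gives $h_w=c_0/\lambda_f+p+r$, where $p\in X_{\Lambda'}$, $p'+\lambda_fp=p_0$, and $\|r\|_2+\|r\|_\infty\le CE/L$.

By (10) with a small fixed $v$, there is $c'>0$ such that $\|p\|_{L^2(\theta_1T_*,\infty)}\le e^{-c'\ell}\|p\|_2$. Use the expression for $h_w$ first on $[\theta_1T_*,\theta T_*]$ and then on $[0,\theta_1T_*]$. This gives

$$|c_0|\sqrt\ell\le C\big(E+e^{-c'\ell}\|p\|_2\big),\qquad\|p\|_2\le CE+C|c_0|\sqrt\ell+e^{-c'\ell}\|p\|_2.$$

Consequently $\|p\|_2\le CE$ and $|c_0|\le C\ell^{-1/2}E$. By (9), $\|p_0\|_\infty\le L^CE$ and $|p(T)|\le L^Ce^{-c'\ell}E$. Both assertions follow. $\square$

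The converse requires a function that stays hidden until almost $T_*$.

**Lemma 4 (a delayed signal):** Let $0<c<C_*$. There is $b\in(0,1)$ such that, for large $L$, some real polynomial $\Phi$ of degree $O(L^{1/n})$, with $p(t)=\Phi(x_r(t))$, satisfies

$$\|\Phi\|_1\le e^{(1-b)L},\qquad\max_{[0,c\ell]}|p|\le e^{-bL},\qquad|p(t_2)|\ge1\ \text{ for some }t_2=O(\ell).$$

If $n=2$ or all poles are real, one can also require $|\Phi(0)|\ge1$.

*Proof:*

*Step 1: construction.* Choose a feasible $\rho$ and a frequency $\omega$ with $\tau_\omega(\rho)>c$. In the two special cases, take $\omega=0$ by Theorem 1. Remove a small disc around zero and multiply $\rho$ by a factor slightly below one. We may then assume that its support is compact in the open half-plane and that $U^\rho\le1-b_1$ for some $b_1>0$.

Fix $\vartheta\in(0,1)$ with $(1-\vartheta)\tau_\omega(\rho)>c$. With $J$ from Lemma 1, define

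$$F_z(s)=\frac{\bar z-s}{z+s}\cdot\frac{z+i\omega}{\bar z-i\omega},\qquad R(s)=\prod_{z\in J}\big[\vartheta+(1-\vartheta)F_z(s)\big].$$

Thus $R(i\omega)=1$. Combine the identity

$$1-|\vartheta+(1-\vartheta)F|^2=(1-\vartheta)\big(1-|F|^2+\vartheta|F-1|^2\big)$$

with $\ln r\le(r^2-1)/2$. On compact sets disjoint from $-\operatorname{supp}\rho$, this gives uniformly

$$L^{-1}\ln|R(s)|\le-\Psi(s)+o(1),$$

where

$$\Psi(s)=(1-\vartheta)\int\left[\frac{2\operatorname{Re}z\operatorname{Re}s}{|z+s|^2}+\frac\vartheta2|F_z(s)-1|^2\right]d\rho(z),\qquad|F_z(s)-1|=\frac{2\operatorname{Re}z\,|s-i\omega|}{|z+s||z+i\omega|}.$$

*Step 2: smallness up to time $c\ell$.* The function $\Psi$ has a positive limit at infinity. Fix a circle $|s|=Y$ that surrounds $i\omega$ and $-\operatorname{supp}\rho$, and on which $\Psi>0$.

Near $i\omega$, the choice of $\vartheta$ gives $\Psi(s)>c\operatorname{Re}s$ whenever $\operatorname{Re}s>0$. On the rest of the closed right half-disc, $\Psi$ has a positive minimum. For a small fixed $v>0$, it follows that $\Psi>cv$ on the circle and on the contour $\mathcal C=\partial\{|s|\le Y,\ \operatorname{Re}s\le v\}$. Hence $|R|\le e^{-(cv+b_2)L}$ on both, for some $b_2>0$. The maximum principle outside the circle gives $R(\infty)=o(1)$.

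Set

$$p_0(t)=\frac1{2\pi i}\oint_{\mathcal C}R(s)e^{L^{1/n}st}ds=\sum_{z\in J}a_ze^{-L^{1/n}zt},\tag{11}$$

where $a_z$ is the residue of $R$ at $-z$. The contour estimate gives $|p_0(t)|\le Ce^{-b_2L}$ for $0\le t\le c\ell$.

*Step 3: coefficients and later size.* For distinct $z,\xi\in J$, we have $|F_\xi(-z)|=e^{G(z,\xi)}\ge1$. Lemma 1(b) therefore gives

$$|a_z|\le C\exp\sum_{\xi\in J\setminus\{z\}}G(z,\xi)\le e^{(1-b_1+o(1))L}.$$

In particular, $|p_0(t)|\le\exp(L-c'L^{1/n}t)$ for some $c'>0$. By partial fractions,

$$L^{1/n}\int_0^\infty p_0(t)e^{-i\omega L^{1/n}t}dt=R(i\omega)-R(\infty)=1+o(1).$$

The part with $t\ge C\ell$ is $o(1)$ for large $C$. Thus $|p_0(t_2)|\ge1/(CL)$ at some $t_2=O(\ell)$.

When $\omega=0$, use $R(s)/s$ in (11) instead. The contour and residue bounds change by constant factors, and $p_0$ acquires the constant term $1$. Then $p_0(C\ell)=1+o(1)$ for large $C$.

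By (A1), each $e^{-\mu_it}$ is a complex linear function of $x_r(t)$. Each exponential in (11) is therefore a homogeneous polynomial in $x_r(t)$ of positive degree $O(L^{1/n})$ and coefficient sum $e^{o(L)}$. Take the real or imaginary part, choosing the real part when $\omega=0$, and multiply by $CL$. Any positive $b<\min\{b_1,b_2\}$ works. $\square$

**Lemma 5 (realization by the network):** If $\Phi$ is a real polynomial of degree $O(L^{1/n})$, then for large $L$ there is $w\in\mathbb R^q$ with

$$\|w\|\le e^{o(L)}\|\Phi\|_1,\qquad\max_{x\in\Omega}\big|w^TS(x)-e^{-\|x\|^2/\eta^2}\Phi(x)\big|\le\varepsilon^2\|\Phi\|_1.$$

*Proof:* Let $l_j$ be the Lagrange polynomials for the nodes $j/N$, $|j|\le N$. For complex $|s|\le1/(2N)$,

$$|l_j(s)|\le\frac{N!^2\prod_{i\ge1}(1+1/(4i^2))}{(N+j)!\,(N-j)!}\le2.$$

For $|k|=O(L^{1/n})$, consider the functional $F\mapsto\sum_jF(j/N)\prod_il_{j_i}^{(k_i)}(0)$ on the grid in (A2). By Cauchy's estimate, its coefficients have absolute sum at most $(4N+2)^nk!\,(2N)^{|k|}=e^{o(L)}$. It equals $\partial^kF(0)$ on polynomials of degree at most $2N$.

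Apply it to $F(c)=e^{2x^Tc/\eta^2}$. On the cube, the Taylor remainder after degree $2N$ is at most $C^N/(2N)!$, uniformly for $x\in\Omega$. Since $N\ge L$, the result is $(2x/\eta^2)^k+O(\varepsilon^3)$. Finally, $e^{-\|x\|^2/\eta^2}F(c)$ is the Gaussian centered at $c$ times the bounded factor $e^{\|c\|^2/\eta^2}$. Sum over the monomials of $\Phi$. $\square$

**Theorem 2 (lower bound for every learner):** Assume (A1)–(A3), and fix $0<\theta<1$ and $\theta^{n/(n-1)}<\beta<1$. There is $b>0$ such that the following holds for small $\varepsilon$. Consider any deterministic causal controller that keeps the plant with $f=0$ within distance $\varepsilon^\beta$ of $x_r(t)$ for $t\le\theta T_*$. Then every learner using the record on $[0,\theta T_*]$ satisfies

$$\sup_{f\in\mathcal F_\varepsilon}\ \sup_{x\in\mathcal O}\|\widehat f(x)-f(x)\|\ge\varepsilon^{1-b}.$$

If $n=2$ or all poles are real, the same bound holds at the single point $x=0$.

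*Proof:* Apply Lemma 4 with $\beta L$ in place of $L$ and $c=\theta C_*/\beta^{1-1/n}<C_*$. Call its constant $b_0$, and put $b=b_0\beta/3$. Then $\|\Phi\|_1\le\varepsilon^{3b-\beta}$, and $|\Phi|\le\varepsilon^{3b}$ on the arc $x_r([0,\theta T_*])$. The gradient of $\Phi$ on $\Omega$ is at most $e^{o(L)}\|\Phi\|_1$. Hence $|\Phi|\le\varepsilon^{3b-o(1)}$ on the tube of radius $\varepsilon^\beta$ around this arc.

Take $w$ from Lemma 5, and put $W=\varepsilon^{1-2b}w$. For small $\varepsilon$, we have $\|W\|\le1$ and $|W^TS|\le\varepsilon/2$ on the tube. Also $|W^TS|\ge\varepsilon^{1-2b}/C$ at a point of $\mathcal O$, which can be the origin in the two special cases.

Let $\chi$ be smooth, with $|\chi|\le1$ and $\chi(v)=v$ for $|v|\le1/2$. Let $f_1$ have first component

$$W^TS-\varepsilon\chi(W^TS/\varepsilon)$$

and all other components zero. Then $f_1\in\mathcal F_\varepsilon$, and $f_1$ vanishes on the tube. The plants $f=0$ and $f=f_1$ thus produce the same record and receive the same estimate. They differ by at least $2\varepsilon^{1-b}$ at the chosen point, so the estimate errs by at least $\varepsilon^{1-b}$ for one of them. $\square$

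To attain the threshold, let $\tilde x=x-x_r$ and use (2) with

$$\dot{\widehat W}=\gamma\big[S(x)\tilde x^TPB-\sigma\widehat W-\kappa(M\widehat W-Q)\big],\qquad\widehat W(0)=0.\tag{12}$$

This is the law of [1] with the model-following error $\tilde x$ replacing the factor $x$ in its first term. Choose

$$\sigma=\gamma^{-1}=\varepsilon^2,\qquad\kappa=(qL)^{-1},\qquad\delta=\sigma/\kappa=qL\varepsilon^2.\tag{13}$$

The *stored model* at time $T$ is $W_T^TS$, where $W_T=[M(T)+\delta I]^{-1}Q(T)$. Its weights are the equilibrium of the last two terms in (12), and depend only on the record up to $T$.

**Theorem 3 (optimality of the freezing rule):** Assume (A1)–(A3), and consider (2), (12) and (13). Uniformly over $f\in\mathcal F_\varepsilon$, as $\varepsilon\to0$:

(i) For any freezing time at most $2T_*$, all closed-loop signals are bounded and $\|\tilde x(t)\|\le C\varepsilon$ for all $t\ge0$.

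(ii) While recording continues, $\nu\to\infty$ uniformly on $[T_{\min},\theta T_*]$ for each fixed $\theta\in(0,1)$. For each fixed $\theta\in(1,2]$, $\nu\le C/\ell$ on $[\theta T_*,2T_*]$.

(iii) The freezing rule stops at $t_b=(1+o(1))T_*$.

(iv) The model stored at $t_b$ has error at most $\varepsilon^{1-o(1)}$ on $\mathcal O$ and on the whole actual trajectory. If the memory is instead frozen at $\theta T_*$, with fixed $\theta\in(1,2]$, the error is at most $\varepsilon L^C$.

*Proof:*

*Step 1: tracking.* This step adapts the Lyapunov argument of [1]. While $x\in\Omega$, we have $y=W^{*T}S_f+d$ with $\|d\|\le\varepsilon/\lambda_f$. Thus $Q=MW^*+D$, where $D=\int_0^{\min\{t,t_b\}}S_fd^T$.

Put $\widetilde W=\widehat W-W^*$ and $V=\tilde x^TP\tilde x+\gamma^{-1}\|\widetilde W\|_F^2$. The Riccati equation gives

$$
\begin{aligned}
\dot V={}&-\|\tilde x\|^2-(2k_c-1)\|B^TP\tilde x\|^2+2\tilde x^TPB\Delta\\
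&-2\sigma\operatorname{tr}(\widetilde W^T\widehat W)-2\kappa\operatorname{tr}\big(\widetilde W^T(M\widetilde W-D)\big).
\end{aligned}
$$

Completing the square inside the memory integral bounds the last term by $\frac\kappa2\int_0^{\min\{t,t_b\}}\|d\|^2\le C\varepsilon^2$. Completing the other squares gives

$$\dot V\le-\|\tilde x\|^2-\varepsilon^2\|\widetilde W\|_F^2+C\varepsilon^2\le-V/C+C\varepsilon^2.$$

Since $V(0)\le\varepsilon^2$, it follows that $V\le C\varepsilon^2$. For small $\varepsilon$ the state cannot leave $\Omega$, which proves (i).

*Step 2: comparison with the reference.* Consider the run that records until $2T_*$. Any run frozen earlier agrees with it up to the freezing time. By Step 1,

$$\|w^TS_f-h_w\|_\infty\le C\sqrt q\,\varepsilon\|w\|=C\sqrt{\delta/L}\,\|w\|.\tag{14}$$

Write $\mathcal N_t(w)^2=w^T[M(t)+\delta I]w$. For $t\le2T_*$, (14) and (3) give

$$C^{-1}\mathcal N_t(w)\le\|h_w\|_{L^2(0,t)}+\sqrt\delta\,\|w\|\le C\mathcal N_t(w),\qquad\nu(t)=\max_{w\ne0}\frac{(w^TS_f(t))^2}{\mathcal N_t(w)^2}.\tag{15}$$

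*Step 3: the index after $T_*$.* Let $\theta>1$. Lemma 3 with $\beta=1$, together with (14) and (15), gives $|w^TS_f(t)|\le C\ell^{-1/2}\mathcal N_t(w)$ on $[\theta T_*,2T_*]$. Hence $\nu\le C/\ell$ there.

*Step 4: the index before $T_*$.* Let $\theta<1$, and take $\Phi$, $p$ and $b$ from Lemma 4 with $c=\theta C_*$. Fix a large $X$, and let $t_1$ maximize $e^{-Xt}|p(t)|$ over $t\ge0$. The maximum is at least $e^{-Xt_2}=e^{-o(L)}$. Therefore $t_1>\theta T_*$ and $|p(t_1)|\ge e^{-o(L)}$.

Given $t\in[T_{\min},\theta T_*]$, define

$$\psi(t')=e^{-\|x_r(t')\|^2/\eta^2}\,\frac{p(t'+t_1-t)}{p(t_1)}.$$

Then $|\psi(t')|\le e^{-X(t-t')}$ on $[0,t]$. Also $|\psi(t)|\ge c_1$, where $c_1=\min_{\mathcal O}e^{-\|x\|^2/\eta^2}>0$.

We have $p(t'+t_1-t)=\Phi(e^{A_c(t_1-t)}x_r(t'))$, and the matrices $e^{A_c(t_1-t)}$ are uniformly bounded. Differentiation along $x_r$ therefore gives

$$\dot\psi+\lambda_f\psi=e^{-\|x_r\|^2/\eta^2}\Phi_1(x_r)$$

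for a polynomial $\Phi_1$ of degree $O(L^{1/n})$ with $\|\Phi_1\|_1\le e^{(1-b+o(1))L}$. Lemma 5 supplies $w$ such that $\sqrt\delta\,\|w\|=o(1)$ and

$$h_w(t')=\psi(t')-e^{-\lambda_ft'}\psi(0)+O(\varepsilon).$$

By (14) and (15), uniformly in $t$,

$$\sqrt{\nu(t)}\ge\frac{c_1-e^{-XT_{\min}}-o(1)}{C\big(X^{-1/2}+e^{-XT_{\min}}\big)+o(1)},$$

where $C$ does not depend on $X$. Since $X$ is arbitrary, (ii) follows. For every fixed $\theta<1$ the rule cannot stop by $\theta T_*$, and for every fixed $\theta\in(1,2)$ it stops by $\theta T_*+T_d$. This proves (iii).

*Step 5: accuracy of the stored model.* Let $T\le2T_*$, and let $w$ be a column of $W_T-W^*$. Since $[M(T)+\delta I](W_T-W^*)=D(T)-\delta W^*$, the Cauchy–Schwarz inequality gives

$$\mathcal N_T(w)\le\sqrt T\,\varepsilon/\lambda_f+\sqrt\delta\le C\sqrt\delta.$$

In particular, $\|w\|\le C$. If $T\ge\theta T_*$ and $\beta^{1-1/n}<\theta$, Lemma 3 and (15) yield

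$$\max_{\mathcal O}|w^TS|\le L^C(\varepsilon+\varepsilon^\beta).$$

At $T=t_b$ every fixed $\beta\in(0,1)$ is allowed, by (iii). For $\theta>1$ one may take $\beta=1$. The residual $\Delta$ adds at most $\varepsilon$, and passing from $x_r(t)$ to $x(t)$ adds at most $C\sqrt q\,\varepsilon$. This proves (iv). $\square$

**Remark 1:** By Theorem 3(i), the controller (2), (12) is among those covered by Theorem 2. The two bounds therefore apply to the same closed loop and the same class of plants. The leading term of $t_b$ does not depend on $\epsilon_\nu$, $T_d$, $T_{\min}$, $\lambda_f$ or $\eta$.

**Remark 2:** Local FTE does not decide accuracy on the unrecorded part of the transient. Theorem 3 assumes no eigenvalue bound on any block of $M$, and Theorem 2 holds whichever blocks are positive definite. Both results concern function values and make no claim about individual weights.

**Remark 3:** The results are asymptotic in $\varepsilon$, and the adaptation gain in (13) is large. They do not cover a fixed network, resonant poles, or the original law of [1] at fixed gains, whose trajectory need not follow $x_r$.

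## IV. Illustrative Example

The example in [1] has the linear part of a double integrator, for which $K=-k_c[\,1\ \ \sqrt3\,]$. The reference has characteristic polynomial $s^2+\sqrt3\,k_cs+k_c$, so $\omega_0^2=k_c$ and $\zeta=\sqrt{3k_c}/2$.

At the value $k_c=2.2$ used there, the decay rates are approximately $0.709$ and $3.101$. Their ratio is the quadratic irrational $(23+\sqrt{429})/10$, so Liouville's inequality gives nonresonance. The initial state $[2.15\ \ {-1.10}]^T$ is not an eigenvector, and (A1) holds. For networks satisfying (A2), formula (1) gives

$$T_*=2\sqrt{L/2.2}\approx1.35\sqrt L.$$

Waiting until the reference is within $\varepsilon$ of the origin takes approximately $1.41L$ instead.

For $k_c=1$, the reference is underdamped and $\arcsin\zeta=\pi/3$. Then $T_*=\sqrt{6L}$, against a waiting time of approximately $1.15L$. These expressions are leading terms obtained from the theorems, and are not guarantees at a particular $\varepsilon$.

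## V. Conclusion

For a plant that closely follows a nonresonant linear transient, and for sufficiently fine Gaussian networks, the recording interval of EDL can be reduced to $(C_*+o(1))(\ln(1/\varepsilon))^{1-1/n}$ while keeping accuracy $\varepsilon^{1-o(1)}$ on the whole transient. Any further reduction by a fixed factor costs every learner a power of $\varepsilon$. In the model-following scheme, the leverage index passes from arbitrarily large to arbitrarily small values at this threshold, which makes the online freezing rule asymptotically optimal. The corresponding questions for fixed adaptation gains and fixed networks are not settled here.

## References

[1] C. Yuan, M. Zhou, and Y. Fu, "Extended deterministic learning under local finite-time excitation," arXiv:2611.28540, 2026.

[2] C. Wang and D. J. Hill, "Learning from neural control," *IEEE Trans. Neural Netw.*, vol. 17, no. 1, pp. 130–146, 2006.

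[3] G. Chowdhary and E. N. Johnson, "Concurrent learning for convergence in adaptive control without persistency of excitation," in *Proc. 49th IEEE Conf. Decision Control*, 2010, pp. 3674–3679.

[4] Y. Pan and H. Yu, "Composite learning from adaptive dynamic surface control," *IEEE Trans. Autom. Control*, vol. 61, no. 9, pp. 2603–2609, 2016.

[5] N. Cho, H.-S. Shin, Y. Kim, and A. Tsourdos, "Composite model reference adaptive control with parameter convergence under finite excitation," *IEEE Trans. Autom. Control*, vol. 63, no. 3, pp. 811–818, 2018.

[6] T. Shi, W. Li, H. Yu, and Y. Pan, "Efficient composite learning robot control under partial interval excitation," in *Proc. IEEE Int. Conf. Robot. Autom.*, 2024, pp. 21–26.

[7] L. Demanet and A. Townsend, "Stable extrapolation of analytic functions," arXiv:1605.09601, 2016.

[8] D. Batenkov, L. Demanet, and H. N. Mhaskar, "Stable soft extrapolation of entire functions," arXiv:1806.09749, 2018.

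[9] H. J. Brown and Y. Grabovsky, "On feasibility of extrapolation of completely monotone functions," arXiv:2401.15178, 2024.

[10] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*. New York, NY, USA: Springer, 1995.

[11] T. Erdélyi, "Inequalities for exponential sums," arXiv:1602.02315, 2016.

[12] E. A. Rakhmanov, "Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable," *Sb. Math.*, vol. 187, pp. 1213–1228, 1996.

[13] B. Beckermann and A. Gryson, "Extremal rational functions on symmetric discrete sets and superlinear convergence of the ADI method," *Constr. Approx.*, vol. 32, pp. 393–428, 2010.

[14] V. S. Buyarov and E. A. Rakhmanov, "Families of equilibrium measures in an external field on the real axis," *Sb. Math.*, vol. 190, pp. 791–802, 1999.

[15] C. A. Micchelli and T. J. Rivlin, "A survey of optimal recovery," in *Optimal Estimation in Approximation Theory*. New York, NY, USA: Plenum, 1977, pp. 1–54.
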